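# Certifying Annotation Imprecision from Head Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pessimistic–optimistic credal classifier (POCC) of Wang and Chau scores uncertainty by the distance $s$ between its two heads. We ask how imprecise the supervision can be when $s$ is small. For population-optimal heads and $K\ge3$ classes, the largest possible label diameter has order $\sqrt{s\log(eK/s)}$ for convex labels and $\sqrt{s\log(1+K^2s)}$ for 2-monotone labels, both capped at one. The second rate is attained by annotations that name at most two classes, and no number of heads with class-symmetric losses improves it. We then allow $m$ heads with arbitrary continuous strictly proper losses. For partial labels, the best achievable ratio of diameter to spread is $\Theta(K^{1/(m-1)})$, with absolute constants. Two heads therefore lose a factor $K$, three lose $\sqrt K$, and $\Theta(\log K)$ heads are necessary and sufficient for a constant factor. General convex labels need exactly $K$ heads for any finite ratio, and exponentially many for a constant one.

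## 1 Introduction

An uncertainty score matters most when it is small, since that is when a prediction is accepted. Wang and Chau (2026) obtain such a score from set-valued supervision. Their classifier, POCC, trains one head against the worst admissible label distribution and another against the best, and reports the distance between the two outputs. Their risk bound involves a different quantity, the diameter of the supervision set. They do not relate the two.

The relation is not automatic. The heads select the members of the set with largest and smallest entropy, and these can be close while other members are far away. This raises our question: *if the heads nearly agree, how precise must the annotation have been, and how many heads does it take for agreement to imply precision?* Our contributions are as follows.

- **Sharp certificates for POCC.** We determine the largest diameter compatible with a given spread, up to absolute constants, for every spread and every $K\ge3$.
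- **The optimal trade-off in the number of heads.** We prove a lower bound for all choices of losses. We match it for partial labels at every $m$, and for 2-monotone labels at every fixed $m$.
- **A simple construction.** The matching heads use fixed rankings of the classes and are trained by ordinary cross-entropy. Their excess risks control the error in the learned spread.

## 2 Background

**Credal Labels.** Let $\Delta$ be the probability simplex on $[K]$. A credal label is a non-empty closed convex set $Q\subseteq\Delta$. Its upper and lower probabilities are $\overline P(A)=\max_{q\in Q}q(A)$ and $\underline P(A)=\min_{q\in Q}q(A)$. Its diameter is
$$d(Q)=\max_{p,q\in Q}\mathrm{TV}(p,q)=\max_{A\subseteq[K]}\{\overline P(A)-\underline P(A)\}.$$
This is also its maximum mean imprecision under total variation (Chau et al., 2025; González-García et al., 2026). We consider three nested classes, $\mathsf{Bel}\subseteq\mathsf{Mon}\subseteq\mathsf{Conv}$.

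- $\mathsf{Conv}$ contains all credal labels.
- $\mathsf{Mon}$ contains the *2-monotone* labels: $\overline P$ is submodular and $Q=\{q\in\Delta:q(A)\le\overline P(A)\text{ for all }A\}$.
- $\mathsf{Bel}$ contains the cores of belief functions, $Q=\sum_S\mu(S)\Delta(S)$. Here $\mu$ is a distribution on non-empty sets of classes, and $\Delta(S)$ consists of the distributions supported on $S$.

For $Q\in\mathsf{Mon}$ and a ranking $\sigma$ of the classes, the *greedy vertex* $v_\sigma(Q)\in Q$ agrees with $\overline P$ on every initial segment of $\sigma$. It is the unique maximiser of any linear function whose coefficients strictly decrease along $\sigma$ (Edmonds, 1970).

**Heads.** We consider continuous losses $\ell(\cdot,k):\Delta\to[0,\infty]$, and write $\ell(p,q)=\sum_kq_k\ell(p,k)$ with $0\cdot\infty=0$. We assume that $G(q)=\ell(q,q)$ is finite and continuous, and that $\ell$ is strictly proper: $\ell(p,q)>G(q)$ for $p\ne q$. Then $G$ is strictly concave. The loss is *class-symmetric* if $G$ is invariant under permutations of the classes.

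A *pessimistic head* minimises $\sup_{q\in Q}\ell(p,q)$ over $p\in\Delta$, and an *optimistic head* minimises $\inf_{q\in Q}\ell(p,q)$. POCC has one of each with cross-entropy loss, for which $G$ is the Shannon entropy $H$. The following characterisation is known (Grünwald and Dawid, 2004; Guillaume et al., 2017).

**Lemma 1 (Population Outputs).** *A pessimistic head outputs the maximiser of $G$ on $Q$. The possible outputs of an optimistic head are the minimisers of $G$ on $Q$.*

The *spread* $s$ of a collection of heads is the largest total variation distance between their outputs. Lemma 1 gives $s\le d(Q)$. All our bounds hold however ties are broken.

**Random Annotations.** Suppose that, at a given input, the annotation is $Q_i$ with probability $\pi_i$, for finitely many $i$. Each expected objective then equals the objective for the *mean label* $Q=\sum_i\pi_iQ_i$, to which our results apply. All three classes are closed under this averaging. The mean labels of partial labels, where an annotator names a set $S$ of candidates, are exactly $\mathsf{Bel}$.

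Logarithms are natural unless indicated, and $\asymp$ denotes equality up to absolute constant factors.

## 3 Imprecision Certified by Two Heads

Let $D_{\mathcal C}(K,s)$ be the supremum of $d(Q)$ over labels $Q\in\mathcal C$ on which POCC can have spread at most $s$.

**Theorem 2 (Sharp Certificates for POCC).** *For all $K\ge3$ and $0<s\le1$,*
$$D_{\mathsf{Conv}}(K,s)\asymp\min\Big\{1,\sqrt{s\log(eK/s)}\Big\},$$
$$D_{\mathsf{Mon}}(K,s)\asymp D_{\mathsf{Bel}}(K,s)\asymp\min\Big\{1,\sqrt{s\log(1+K^2s)}\Big\}.$$
*Moreover:*

1. *On $\mathsf{Mon}$ we have $d(Q)\le(K+3)s$, and the ratio $d(Q)/s=K-1$ is attained.*
2. *The lower bound for $\mathsf{Bel}$ uses only candidate sets of size at most two. On these examples, every head with a class-symmetric loss returns one of POCC's two outputs.*

For general convex labels, the ratio of diameter to spread is unbounded even with three classes. For 2-monotone labels, the worst-case diameter grows like $Ks$ up to $s\approx K^{-2}$. It then grows like a square root, and reaches a constant at $s\approx1/\log K$.

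The main work is the 2-monotone upper bound. We group the classes by their probability under the pessimistic head. An exchange argument shows that a group of mass $M$ hides imprecision at most $O(s+\sqrt{sM})$, and only $O(\log(2+K^2s))$ groups matter. The matching examples are layered trees. Moving from one head to the other shifts mass along every edge, but the shifts cancel except at the root and the leaves. Appendix B.2 gives the proof.

**Coverage.** The proof also shows that every $q\in Q$ satisfies
$$\mathrm{TV}(q,p_-)\le\sqrt{\tfrac12\,s\log(eK/s)},\tag{1}$$
where $p_-$ is the pessimistic output. If the supervision contains the true conditional distribution, then so does this ball, whose radius is computed from the two heads.

## 4 Guarantees with More Heads

By Theorem 2, additional heads help in the worst case only if they treat the classes asymmetrically. The *distortion* of a fixed collection of heads on $\mathcal C$ is the supremum of $d(Q)/s$ over non-singleton $Q\in\mathcal C$. Let $\rho_{\mathcal C}(K,m)$ be its infimum over all collections of $m$ heads. Each head may have its own loss and may be pessimistic or optimistic.

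**Ranking Heads.** Fix a ranking $\sigma$, and consider the pessimistic head with loss
$$\ell(p,k)=\|p-e_k\|_2^2+3\big(K-\operatorname{rank}_\sigma(k)\big).$$
The first term varies by at most $2$ across classes, so $\ell(p,\cdot)$ strictly decreases along $\sigma$ for every $p$. On a 2-monotone label the worst-case target is therefore always $v_\sigma(Q)$, and this is the output. We call this a *ranking head*.

**Theorem 3 (Optimal Distortion).** *Let $K,m\ge2$ and $r=m-1$.*

1. *For partial labels, $\tfrac15K^{1/r}\le\rho_{\mathsf{Bel}}(K,m)\le4e\,K^{1/r}$.*
2. *For 2-monotone labels, $\tfrac15K^{1/r}\le\rho_{\mathsf{Mon}}(K,m)\le2r\,K^{1/r}$.*
3. *For convex labels, $\rho_{\mathsf{Conv}}(K,m)=\infty$ if $m<K$. If $m\ge K$, then $c\sqrt{K/\log(2m/K)}\le\rho_{\mathsf{Conv}}(K,m)\le2K$ for an absolute $c>0$. If $m\ge2^K$, then $\rho_{\mathsf{Conv}}(K,m)=1$.*

*The upper bounds in parts 1 and 2 are achieved by ranking heads.*

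Thus POCC is optimal, up to a constant, among all two-head designs on 2-monotone labels. A third head lowers the optimal distortion from order $K$ to order $\sqrt K$. For partial labels, $1+\lceil\log K\rceil$ heads give distortion below $30$, while distortion $C$ requires at least $1+\log K/\log(5C)$ heads. The proof, in Appendix B.3, reduces both bounds in part 1 to packing $K$ points in $\ell_1^{\,m-1}$.

**Learned Heads.** Greedy vertices commute with averaging of labels. A ranking head can therefore also be trained by cross-entropy on the targets $v_\sigma(Q_i)$, with the same population output. For a partial label, the target is the highest-ranked candidate.

**Corollary 4 (From Excess Risk to Spread).** *Suppose the annotations lie in $\mathcal C\in\{\mathsf{Bel},\mathsf{Mon}\}$, and take ranking heads with distortion at most $\rho$ on $\mathcal C$. Let $\mathcal E_h$ be the excess cross-entropy risk of learned head $h$ over the best measurable predictor. At a random input $X$, the learned spread $\hat s(X)$ and the diameter $d(X)$ of the mean label satisfy*
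$$\mathbb E\,\operatorname{dist}\big(\hat s(X),\,[\,d(X)/\rho,\ d(X)\,]\big)\le\Big(2\sum_h\mathcal E_h\Big)^{1/2}.$$

## 5 Three Supervision Settings

Appendix B.4 verifies the calculations in this section.

**Relaxed Soft Labels.** Wang and Chau's experiments use labels $\alpha e_j+(1-\alpha)\Delta$, where $j$ is the top class of a soft label and $\alpha$ is its probability. Here the score is faithful. A fixed label gives $s=d=1-\alpha$, and any mean of such labels gives $s\ge(1-1/K)d$. Our lower bounds therefore do not conflict with their results.

**Partial Labels.** Arrange the classes as the nodes of a complete 5-ary tree of depth $N\ge2$. The annotator picks a level uniformly from $1,\dots,N$, picks a uniform node on it, and reports that node together with its parent. The mean label contains two distributions with disjoint supports, so $d=1$. Yet POCC's spread is $1/N$.

**Convex Hulls of Soft Labels.** The convex lower bound in Theorem 2 uses triangles. It therefore applies as soon as the label is the convex hull of three annotators' distributions.

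## 6 Conclusion and Future Work

Agreement between a pessimistic and an optimistic head does certify precise supervision, at the rates in Theorem 2. For partial labels, logarithmically many ranking heads turn this into a constant-factor estimate of the diameter, and no other losses achieve this with asymptotically fewer heads.

**Limitations and Future Work.** Theorems 2 and 3 are worst-case statements about population outputs, and we report no experiments. They concern the spread of predicted distributions, and do not restrict a model that regresses an imprecision score directly. For general 2-monotone labels, the factor $2r$ in Theorem 3 leaves a gap when $m$ grows. With $O(\log K)$ heads we obtain distortion $O(\sqrt{\log K})$ in Appendix B.3.5, but we do not know whether a constant is possible.

## References

- Abellán, Klir and Moral (2006). Disaggregated total uncertainty measure for credal sets. *Int. J. General Systems* 35.
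- Adamczyk, Ueltzen and Vondrák (2026). Optimal universal sets for submodular functions. arXiv:2611.23637.
- Audenaert (2007). A sharp continuity estimate for the von Neumann entropy. *J. Phys. A* 40.
- Brieden, Gritzmann, Kannan, Klee, Lovász and Simonovits (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48.
- Cardinal, Fiorini and Joret (2008). Minimum entropy orientations. *Oper. Res. Lett.* 36.
- Chau, Caprio and Muandet (2025). Integral imprecise probability metrics. *NeurIPS*.
- Chekuri, Ueltzen and Vondrák (2026). Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528.
- Edmonds (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- Fujishige (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5.
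- González-García et al. (2026). Quantification of credal uncertainty: a distance-based approach. arXiv:2603.27270.
- Grünwald and Dawid (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.* 32.
- Guillaume, Couso and Dubois (2017). Maximum likelihood with coarse data based on robust optimisation. *ISIPTA*.
- Murota (2003). *Discrete Convex Analysis*. SIAM.
- Spencer (1985). Six standard deviations suffice. *Trans. AMS* 289.
- Vu, Destercke and Pichon (2026). Upper entropy for 2-monotone lower probabilities. arXiv:2603.23558.
- Wang and Chau (2026). Epistemic learning from imprecise annotation. arXiv:2609.34285.

## Appendix A: Related Work

The difference between upper and lower entropy is a classical uncertainty measure (Abellán et al., 2006). Fujishige (1980) describes the structure of the maximum-entropy member of a 2-monotone set, and Vu et al. (2026) study its computation. For pair-valued labels, finding the minimum-entropy member is the orientation problem of Cardinal et al. (2008). We know of no earlier result that determines how the distance between these two members controls the diameter. The convex upper bound in Theorem 2 is a short combination of standard inequalities. The 2-monotone bound needs a different argument.

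The closest work to Theorem 3 concerns universal families of sets for submodular maximisation. Chekuri et al. (2026) achieve a factor $O(\log K)$ with $O(\log K)$ sets, and Adamczyk et al. (2026) achieve a constant with polynomially many. Their queries return a single value. A ranking head returns a whole vertex, so a bounded number of heads can suffice for finite distortion, and lower bounds must handle arbitrary losses. Our proof of part 2 is a one-sided version of the recursion in Lemma 2.5 of Chekuri et al.; it needs one extra head in place of a reversed copy of every ranking. The packing in part 1 extends the familiar use of codes to derandomise maximum cut.

For linear queries, rates like that in part 3 are known (Brieden et al., 2001; Chekuri et al., 2026). Our addition there is the reduction from arbitrary heads to linear ones.

## Appendix B: Proof

For a vector $z$ with zero sum, put $\|z\|_{\rm TV}=\frac12\|z\|_1$. We use $|\langle\phi,z\rangle|\le\operatorname{osc}(\phi)\|z\|_{\rm TV}$, where $\operatorname{osc}(\phi)=\max\phi-\min\phi$.

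### B.1 Proof of Lemma 1

The optimistic case follows by exchanging the two minimisations. For the pessimistic case, let $y$ maximise $G$ on $Q$. For $q\in Q$ and $q_t=(1-t)y+tq$,
$$G(y)\ge G(q_t)=(1-t)\ell(q_t,y)+t\,\ell(q_t,q)\ge(1-t)G(y)+t\,\ell(q_t,q).$$
Letting $t\downarrow0$ gives
$$\ell(y,q)\le G(y)\qquad\text{for all }q\in Q.\tag{A1}$$
Every $p\ne y$ has $\ell(p,y)>G(y)$, so $y$ is the unique output. ∎

### B.2 Proof of Theorem 2

#### B.2.1 Setup and the Convex Upper Bound

Let $x$ minimise and $y$ maximise $H$ on $Q$. Both claimed bounds increase with $s$, so we may take $s=\mathrm{TV}(x,y)$.

The entropy continuity bound (Audenaert, 2007) gives $H(y)-H(x)\le s\log(K-1)+h_2(s)$, where $h_2$ is the binary entropy. By (A1), every $q\in Q$ satisfies
$$\mathrm{KL}(q\|y)\le H(y)-H(q)\le H(y)-H(x)\le s\log(eK/s).$$
Pinsker's inequality gives (1), and hence $d(Q)\le\sqrt{2s\log(eK/s)}$.

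#### B.2.2 Ingredients for the 2-Monotone Bound

Let $Q\in\mathsf{Mon}$. By (A1), a class with $y_k=0$ has probability zero throughout $Q$. We delete such classes. Define
$$a_k=(x_k-y_k)_+,\qquad n_k=(y_k-x_k)_+,\qquad g(A)=\overline P(A)-x(A).$$
Both $a$ and $n$ sum to $s$. The function $g$ is non-negative and subadditive, and
$$d(Q)=\max_A\{g(A)+g(A^c)\}.\tag{A2}$$

**Level Sets.** By (A1), $y$ minimises $\langle\log y,q\rangle$ over $Q$. This objective is a constant plus a positive combination of the masses $q(\{k:y_k>\tau\})$. One greedy vertex minimises all these masses at once, so $y$ must do so too. We recover Fujishige's property:
$$q(\{k:y_k>\tau\})\ge y(\{k:y_k>\tau\})\qquad(q\in Q,\ \tau>0).\tag{A3}$$

**Exchange.** We use the exchange property of base polytopes (Murota, 2003). If $p,q\in Q$ and $p_i>q_i$, there is $j$ with $p_j<q_j$ such that $p-t(e_i-e_j)$ and $q+t(e_i-e_j)$ lie in $Q$ for all small $t>0$.

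**Lemma 5 (Transfers).** *For each $A$, there are $u,v\ge0$, supported on $A$ and $A^c$ respectively and each of mass $g(A)$, with $x+u-v\in Q$. If $v'$ is obtained by setting some coordinates of $v$ to zero, then $x+u'-v'\in Q$ for some $0\le u'\le u$.*

*Proof.* Among the maximisers of $q(A)$, choose $q$ closest to $x$ in $\ell_1$. Suppose that $q_i<x_i$ for some $i\in A$, or $q_i>x_i$ for some $i\notin A$. An exchange then moves $q$ closer to $x$ without decreasing $q(A)$, a contradiction. This proves the first claim.

Put $b=x+u-v'$, so that $b\ge q$. Among $z\in Q$ with $z\ge x-v'$, which include $x$, minimise $\sum_i(z_i-b_i)_+$. If $z_i>b_i$, an exchange with $q$ moves mass from $i$ to some $j$ with $z_j<q_j\le b_j$. This preserves the constraint and lowers the objective. Hence $x-v'\le z\le b$, as required. ∎

**Entropy Estimates.** For $c>0$ and $w\ge-c$, set $\beta_c(w)=\int_c^{c+w}\log(t/c)\,dt$. This function is non-negative and convex, and it is increasing and superadditive on $w\ge0$. The following bounds are standard:
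$$\beta_c(w)\ge\frac{w^2}{2c+2w/3}\quad(w\ge0),\qquad \beta_c(-w)\le\frac{w^2}{c}\quad(0\le w\le c).\tag{A4}$$
They imply $\beta_c(-w)\le\min\{w,\beta_c(2w)\}$ for $0\le w\le c$. Since $x$ minimises entropy, every $q\in Q$ and every positive vector $(c_j)$ satisfy
$$\sum_j\int_{x_j}^{q_j}\log(t/c_j)\,dt=H(x)-H(q)-\langle q-x,\log c\rangle\le-\langle q-x,\log c\rangle.\tag{A5}$$

**Lemma 6 (One Class).** $g(\{k\})\le s+3n_k$.

*Proof.* Apply Lemma 5 to $A=\{k\}$, and let $T=\{j:y_j>y_k\}$. By (A3), $v(T)\le x(T)-y(T)\le a(T)$. Setting $v$ to zero on $T$ gives $q=x+\delta e_k-v'\in Q$, with $\delta\ge g(\{k\})-a(T)$.

Use (A5) with every $c_j$ equal to $c=\max\{x_k,y_k\}$. Its right side is zero. Since $x_k=c-n_k$, the term for $k$ is $\beta_c(\delta-n_k)-\beta_c(-n_k)$. Each $j$ in the support of $v'$ has $x_j\le c+a_j$, so its term is at least $-\beta_c(a_j)$. Superadditivity gives
$$\beta_c(\delta-n_k)\le\beta_c(2n_k)+\sum_{j\notin T}\beta_c(a_j)\le\beta_c\big(2n_k+s-a(T)\big).$$
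Hence $\delta\le3n_k+s-a(T)$. ∎

**Lemma 7 (One Scale).** *If $A\subseteq\{k:\tau/2<y_k\le\tau\}$, then*
$$g(A)\le6s+3\sqrt{s\,y(A)}\qquad\text{and}\qquad g(A)\le6\sqrt{K\tau s}.$$

*Proof.* Assume that $A$ is non-empty, and apply Lemma 5. Let $T=\{j:y_j>\tau\}$ and $T'=\{j\notin A\cup T:x_j>2\tau\}$. As before, $v(T)\le a(T)$. On $T'$ we have $v_j\le x_j\le2a_j$. Setting $v$ to zero on $T\cup T'$ therefore gives $q=x+u'-v'\in Q$ with $u'(A)\ge g(A)-2s$.

Take $c_j=\min\{\tau,\max\{y_j,\tau/2\}\}$. By (A3), $\langle q-y,\log c\rangle\ge0$. Also $\operatorname{osc}(\log c)\le\log2$. The right side of (A5) is thus at most $s\log2$. We bound the terms on its left.

- If $v'_j>0$, then $c_j\ge y_j$ and $x_j\le4c_j$. The term is at least $-a_j\log4$.
- If $k\in A$, then $c_k=y_k$. Put $w_k=(u'_k-n_k)_+$. When $x_k\ge y_k$, the term is at least $\beta_{y_k}(w_k)$ because the integrand increases. Otherwise it equals $\beta_{y_k}(u'_k-n_k)-\beta_{y_k}(-n_k)$. In both cases it is at least $\beta_{y_k}(w_k)-n_k$.

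Let $M=y(A)$ and $w=\sum_{k\in A}w_k\ge g(A)-3s$. The log-sum inequality gives
$$\beta_M(w)\le\sum_{k\in A}\beta_{y_k}(w_k)\le(1+\log8)s\le4s.$$
By (A4), $w\le\sqrt{8Ms}+8s/3$. This proves the first bound.

By (A3), $g(A)\le\overline P(T^c)=y(T^c)\le K\tau$. Also $M\le K\tau$. Therefore $g(A)\le\min\{K\tau,6s\}+3\sqrt{K\tau s}\le6\sqrt{K\tau s}$. ∎

#### B.2.3 The 2-Monotone Upper Bound

***Step 1: small spread.*** Summing Lemma 6 over all classes and using (A2) gives $d(Q)\le(K+3)s$. When $K^2s\le1$, this is $O\big(\sqrt{s\log(1+K^2s)}\big)$.

***Step 2: larger spread.*** Suppose $K^2s>1$, and put $R=\lceil\log_2(K\sqrt s)\rceil\ge1$. Split any set $A$ into the pieces
$$A_j=\{k\in A:2^{j-1}/K<y_k\le2^j/K\},\qquad j\in\mathbb Z.$$
By subadditivity, we may bound three contributions to $g(A)$ separately.

- The pieces with $j\le0$ contribute at most $6\sqrt s\sum_{j\le0}2^{j/2}\le21\sqrt s$, by the second bound of Lemma 7.
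- Those with $1\le j\le R$ contribute at most $6Rs+3\sqrt{Rs}$, by the first bound and Cauchy–Schwarz.
- Those with $j>R$ contain at most $s^{-1/2}$ classes, since each has $y_k>\sqrt s$. By Lemma 6, they contribute at most $\sqrt s+3s\le4\sqrt s$.

If $Rs\le1$, the total is at most $34\sqrt{Rs}$. If $Rs>1$, the same bound is trivial. Since $R=O(\log(1+K^2s))$, (A2) completes the proof. ∎

#### B.2.4 Matching Examples

By monotonicity in $s$, it suffices to treat $s\le1/20$.

***Step 1: convex labels.*** Put $\Lambda=s\log(eK/s)$ and $\delta=\frac14\min\{1,\sqrt\Lambda\}$. Let $Q$ be the triangle with vertices
$$x=\big(\tfrac12,\tfrac12,0,\dots,0\big),\qquad y=\big(\tfrac{1-s}2,\tfrac{1-s}2,\tfrac s{K-2},\dots,\tfrac s{K-2}\big),\qquad q=y+\delta(e_1-e_2).$$
We have $\langle q-y,\log y\rangle=0$. Since $K/s\ge60$, we also have
$$\langle x-y,\log y\rangle=s\log\frac{(1-s)(K-2)}{2s}\ge s\log\frac K{7s}\ge0.4\Lambda.$$
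Thus $y$ maximises entropy on $Q$, and $H(y)-H(x)\ge0.4\Lambda$. Bounding KL by the chi-squared divergence gives
$$H(y)-H(q)=\mathrm{KL}(q\|y)\le\frac{4\delta^2}{1-s}<0.3\Lambda.$$
By strict concavity, $x$ is the unique entropy minimiser. The spread is $s$, while $d(Q)\ge\delta$.

***Step 2: a layered tree.*** Let $R\ge1$ and $L\ge2$ be integers with
$$L(2^R-1)\le K,\qquad 5RL^2s\le1.\tag{A6}$$
Build a rooted tree in stages $i=0,\dots,R-1$. Stage $i$ has $L$ layers of $2^i$ classes each. Every node outside the last layer has one child, or two if the next layer begins a new stage. Unused classes receive no mass.

Within each stage, give the successive layers heights $\eta=4L,4L-2,\dots,2L+2$. For a node in a layer of size $n$ and height $\eta$, put mass $s\eta/n$ on its singleton. Unless it is the root, also put mass $s/n$ on the pair formed with its parent. The total is at most $5RL^2s$. Add the remaining mass to the root's singleton.

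Members of $Q$ arise by splitting the mass of each pair between its endpoints. A non-root node always has probability in $[s\eta/n,\ s(\eta+2)/n]$, and the root satisfies the lower bound. Hence a parent is always at least as probable as its child. Within a stage this holds because heights drop by two. Across stages it holds because $2L+2\ge(4L+2)/2$.

Any symmetric strictly concave $G$ therefore strictly decreases when mass moves from a child to its parent. Its unique minimiser gives every pair to the parent, and its unique maximiser gives every pair to the child. Every layer except the first and last has the same node probabilities under both. The root gains $s$ and the last layer loses $s$, so the spread is exactly $s$.

The union of alternate layers contains exactly one endpoint of every pair. Hence $d(Q)=(RL-1)s\ge RLs/2$. Taking $R=1$, $L=K$ and $s$ small gives the ratio $K-1$.

***Step 3: parameters.*** If $K\sqrt s<2$, take $R=1$ and $L=\min\{K,\lfloor(5s)^{-1/2}\rfloor\}$. Then $L\ge\max\{2,K/9\}$, so
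$$d(Q)\ge\frac{Ks}{18}\ge\frac1{18}\sqrt{s\log(1+K^2s)}.$$
Otherwise take
$$R=\min\big\{\lfloor\log_2(K\sqrt s)\rfloor,\ \lfloor1/(20s)\rfloor\big\},\qquad L=\lfloor(5Rs)^{-1/2}\rfloor\ge2.$$
Then (A6) holds and $d(Q)\ge\frac14\sqrt{Rs/5}$. Finally, $Rs\asymp\min\{1,s\log(1+K^2s)\}$. ∎

### B.3 Proof of Theorem 3

#### B.3.1 Reduction to Linear Heads

**Lemma 8 (Localisation).** *For any $m$ heads there are $u_1,\dots,u_m\in\mathbb R^K$, each with distinct coordinates, with the following property. Let $\mathcal C$ be one of our three classes, and let $Q\in\mathcal C$ be non-singleton. Suppose that every choice of $v_h\in\arg\max_{q\in Q}\langle u_h,q\rangle$ has spread at most $t$. Then the heads have distortion at least $d(Q)/t$ on $\mathcal C$.*

*Proof.* For each loss, write $\ell(p)$ for the vector $(\ell(p,k))_k$, which is finite at interior points. For distinct interior points $p,q$, strict propriety gives
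$$\langle\ell(q),q-p\rangle<G(q)-G(p)<\langle\ell(p),q-p\rangle.\tag{A7}$$
The equation $\ell(p,i)=\ell(p,j)$ therefore holds at no more than one interior point of any line with direction $e_i-e_j$. Its solution set is relatively closed and nowhere dense. So there is an interior point $p^0$ at which all $m$ loss vectors have distinct coordinates. Put $u_h=\ell_h(p^0)$ for pessimistic heads and $u_h=-\ell_h(p^0)$ for optimistic ones.

The label $Q_\varepsilon=(1-\varepsilon)p^0+\varepsilon Q$ lies in $\mathcal C$ and has diameter $\varepsilon d(Q)$. Write the outputs on it as $(1-\varepsilon)p^0+\varepsilon v_h^\varepsilon$. Lemma 1, (A7) and continuity give
$$\max_{q\in Q}\langle u_h,q-v_h^\varepsilon\rangle\to0\qquad\text{as }\varepsilon\downarrow0.$$
Every limit point of $v_h^\varepsilon$ thus maximises $u_h$ on $Q$. The spread on $Q_\varepsilon$ is at most $\varepsilon(t+o(1))$. ∎

#### B.3.2 Partial Labels

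***Step 1: lower bound.*** Let $\mu$ be a distribution on pairs of classes. In its core, the unique maximiser $v_h$ of $u_h$ gives each pair $S$ to the member $k_h(S)$ with larger $u_h$. A uniformly random set separates each pair with probability $1/2$, so the diameter is at least $1/2$. The spread is at most
$$\max_{h\le r}\|v_h-v_m\|_1=\max_\psi\sum_S\mu(S)\sum_{h\le r}\big[\psi_h(k_h(S))-\psi_h(k_m(S))\big],$$
where $\psi=(\psi_1,\dots,\psi_r)$ ranges over $\sum_h\|\psi_h\|_\infty\le1$. By the minimax theorem, some $\mu$ makes this at most
$$\max_\psi\ \min_{i\ne j}\ \sum_{h\le r}|\psi_h(i)-\psi_h(j)|.$$
The $K$ points $(\psi_h(i))_{h\le r}$ lie in the unit ball of $\ell_1^r$. If their minimum distance is $\gamma$, comparing volumes gives $K(\gamma/2)^r\le(1+\gamma/2)^r$. Hence $\gamma\le2/(K^{1/r}-1)$.

Lemma 8 now gives $4\rho_{\mathsf{Bel}}\ge K^{1/r}-1$. Adding $\rho_{\mathsf{Bel}}\ge1$ yields the lower bound in part 1, and hence in part 2.

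***Step 2: upper bound.*** Let $\gamma=K^{-1/r}/(2e)$. An $\ell_1$ ball of radius $r\gamma$ in $\mathbb R^r$ has volume $(2r\gamma)^r/r!\le1/K$. A maximal $r\gamma$-separated subset of $[0,1]^r$ therefore contains at least $K$ points, say $z_1,\dots,z_K$.

Put $\phi_h(k)=z_k(h)/r$ for $h\le r$, and $\phi_m=-\sum_{h\le r}\phi_h$. Let head $h$ rank the classes by decreasing $\phi_h$, breaking ties arbitrarily. Its output $v_h$ gives each candidate set to its top-ranked member. Therefore
$$\sum_S\mu(S)\sum_{h\le m}\max_{k\in S}\phi_h(k)=\sum_{h\le m}\langle\phi_h,v_h\rangle=\sum_{h\le r}\langle\phi_h,v_h-v_m\rangle\le s.$$
Since $\sum_h\phi_h=0$, singletons contribute zero. If $S$ contains $i\ne j$, its inner sum is at least $\frac12\sum_h|\phi_h(i)-\phi_h(j)|\ge\gamma/2$. Consequently,
$$d(Q)\le\mu\{S:|S|\ge2\}\le2s/\gamma=4eK^{1/r}s.\qquad∎$$

#### B.3.3 2-Monotone Labels

Let $b=\lceil K^{1/r}\rceil$, and identify the classes with distinct strings in $\{0,\dots,b-1\}^r$. For $h\le r$, head $h$ ranks them by decreasing $h$-th digit. Head $m$ uses increasing lexicographic order.

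Put $g(A)=\overline P(A)-v_m(A)$. This function is non-negative and submodular, and it vanishes on lexicographic initial segments. The set $U_{h,t}$ of strings whose $h$-th digit is at least $t$ is an initial segment for head $h$. Thus
$$g(U_{h,t})=v_h(U_{h,t})-v_m(U_{h,t})\le s.$$

For a lexicographic interval $I$, let $I^<$ be the set of classes before it. Define $g_I(B)=g(I^<\cup B)$ for $B\subseteq I$. Then $g_I$ is non-negative and submodular, and it vanishes on initial segments of $I$. If $I$ is split into consecutive intervals $I_0,\dots,I_{b-1}$, some possibly empty, we claim that
$$\sum_tg_{I_t}(B\cap I_t)\ \le\ g_I(B)\ \le\ \sum_tg_{I_t}(B\cap I_t)+\sum_{t\ge1}g_I(I_{\ge t}).\tag{A8}$$
For the first inequality, add the pieces $B\cap I_t$ in order. By submodularity, each increment is at least the increment obtained by adding that piece to $I_{<t}$, which is $g_{I_t}(B\cap I_t)$.

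For the second, use $g_I(B)\le\sum_tg_I(B\cap I_t)$. The set $B\cap I_t$ is the intersection of $I_{<t}\cup(B\cap I_t)$ with $I_{\ge t}$. Submodularity and non-negativity bound its value by $g_{I_t}(B\cap I_t)+g_I(I_{\ge t})$, and $g_I(I_{\ge0})=0$.

Now let $\Gamma_h(B)=\sum_Ig_I(B\cap I)$, summed over the blocks $I$ of strings that share their first $h$ digits. Then $\Gamma_0=g$ and $\Gamma_r=0$. The first inequality in (A8) gives $\Gamma_h\le g$. The second gives
$$\Gamma_{h-1}(A)\le\Gamma_h(A)+\sum_{t=1}^{b-1}\Gamma_{h-1}(U_{h,t})\le\Gamma_h(A)+(b-1)s.$$
Hence $g(A)\le r(b-1)s$ for every $A$. As in (A2), $d(Q)\le2r(b-1)s\le2rK^{1/r}s$. ∎

#### B.3.4 Convex Labels

***Step 1: lower bounds.*** Rescale the vectors of Lemma 8 so that $\operatorname{osc}(u_h)=1$. Let $B$ be the unit ball of $\|\cdot\|_{\rm TV}$ among zero-sum vectors, so that the maximum of each $u_h$ on $B$ is $1$.

Suppose a zero-sum vector $z$ has $\langle u_h,z\rangle<1$ for all $h$. Then every maximiser of $u_h$ on $\operatorname{conv}(B\cup\{z\})$ lies in $B$. Apply Lemma 8 to a small translated copy of this set inside $\Delta$. The distortion is at least $\|z\|_{\rm TV}/2$.

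If $m<K$, choose a zero-sum $z\ne0$ orthogonal to $u_1,\dots,u_{m-1}$, with its sign chosen so that $\langle u_m,z\rangle\le0$. Scaling $z$ shows that the distortion is infinite.

If $m\ge K$, put $n=\lfloor K/2\rfloor$. Spencer's theorem states that, for any $m\ge n$ vectors in $[-1,1]^n$, some $\chi\in\{\pm1\}^n$ has absolute inner product at most $C\sqrt{n\log(2m/n)}$ with each of them. Apply it to the vectors $(u_h(2i-1)-u_h(2i))_{i\le n}$, and take
$$z=\frac{\sum_i\chi_i(e_{2i-1}-e_{2i})}{2C\sqrt{n\log(2m/n)}}.$$
Its norm is at least a constant times $\sqrt{K/\log(2m/K)}$.

***Step 2: upper bounds.*** For $A\subseteq[K]$, take the pessimistic head with loss $\|p-e_k\|_2^2+\lambda\mathbf 1_A(k)$. Its output $v_A$ maximises $\lambda q(A)-\|q\|_2^2$. The squared norm varies by at most $2d$ on $Q$, where $d=d(Q)$. Hence $v_A(A)\ge\overline P(A)-2d/\lambda$.

With the $K$ singleton sets, every $q\in Q$ has
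$$\mathrm{TV}(q,v_{\{1\}})=\sum_k\big(q_k-v_{\{1\}}(k)\big)_+\le K(s+2d/\lambda),$$
so $d\le2Ks+4Kd/\lambda$. With all $2^K$ sets, comparing $v_A$ and $v_{A^c}$ gives $d\le s+4d/\lambda$. Letting $\lambda\to\infty$ proves both claims. ∎

#### B.3.5 Logarithmically Many Heads for 2-Monotone Labels

We use Theorem 2.4 of Adamczyk et al. (2026) with $\varepsilon=1/8$. It states the following. Let $z_k$ be unit vectors with pairwise inner products at most $1/8$. Let $Z$ be standard Gaussian, and let $T$ be independent with mean zero and variance at most $1/8$. Then every non-negative submodular $f$ satisfies
$$\mathbb E f(\{k:\langle z_k,Z\rangle\ge T\})\ge\tfrac18\max f.$$

By Hoeffding's inequality, we may take $z_k\in\{\pm n^{-1/2}\}^n$ with $n=O(\log K)$. For each coordinate $i$, use one ranking that puts $S_i=\{k:z_k(i)>0\}$ first and one that puts it last. The submodular function $f=\overline P-\underline P$ then has $f(S_i)\le s$.

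By the greedy property, $\int f(\{\phi\ge t\})\,dt$ is the width of $Q$ in direction $\phi$, which is a seminorm in $\phi$. Taking $T$ uniform on $[-\frac12,\frac12]$ gives
$$\frac{d(Q)}8\le\mathbb E\sum_{i\le n}\frac{2|Z_i|}{\sqrt n}f(S_i)\le2\sqrt n\,s.$$
So $2n=O(\log K)$ heads have distortion $O(\sqrt{\log K})$. ∎

### B.4 Proof of Corollary 4 and the Calculations in Section 5

**Corollary 4.** Upper probabilities, and hence greedy vertices, are linear under averaging of labels. The conditional mean target of head $h$ is therefore its population output $v_h(X)$. For the learned head $\hat p_h$, this gives $\mathcal E_h=\mathbb E\,\mathrm{KL}(v_h\|\hat p_h)$. By Pinsker's inequality,
$$|\hat s-s|\le2\max_h\mathrm{TV}(v_h,\hat p_h)\le\Big(2\sum_h\mathrm{KL}(v_h\|\hat p_h)\Big)^{1/2}.$$
Since $s\in[d/\rho,d]$, Jensen's inequality completes the proof. ∎

**Relaxed Soft Labels.** The mean label is $\nu+d\Delta$, where $\nu=\mathbb E[\alpha e_j]$ and $d=\mathbb E[1-\alpha]$. The entropy minimiser adds all of $d$ to a largest coordinate $\nu_{k^*}$. The maximiser is $(\max\{\nu_k,\lambda\})_k$, with $\lambda$ chosen to make the total one. It adds the least to class $k^*$, hence at most $d/K$. Thus $s\ge(1-1/K)d$. For a fixed label, $\alpha\ge1/K$, so it adds nothing to that class and $s=d$.

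**The 5-ary Tree.** Put $s=1/N$. A node $k$ on level $i$ has probability $s5^{-i}(u_k+v_k)$. Here $u_k,v_k\in[0,1]$ are its shares of its parent pair and of its child pairs, taken to be zero when those pairs are absent.

Let $x$ give every pair to the parent. By convexity, $(u+v)\log(u+v)\le u\log4$ on $[0,1]^2$. Writing $i(k)$ for the level of $k$, we obtain
$$H(q)-H(x)\ge\log(5/4)\sum_ks5^{-i(k)}u_k.$$
So $x$ is the unique entropy minimiser.

Let $y$ give probability $s/6$ to the root and to each of its children, and give all deeper pairs to the child. Under $y$, every pair's mass goes to a least probable endpoint, which is the first-order condition for maximum entropy. Relative to $y$, the only nodes that lose mass under $x$ are the leaves, and they lose $s$ in total. The spread is therefore $1/N$. Giving all pairs to even levels, or all to odd levels, yields two distributions with disjoint supports. ∎
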